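# What You See is What You Get, *k* Examples at a Time: Sharp Group Privacy from Distributional Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional generalization (DG) asks that, given a trained model, one training example cannot be distinguished from one fresh example with advantage above $\delta$. Many uses of a model involve several examples at once. For a fixed data distribution, DG is known to say nothing even about pairs. We show that an algorithm which satisfies DG for *every* distribution automatically has a form of group privacy: $\Theta(\log(1/\delta))$ training examples are jointly indistinguishable from fresh ones. This is optimal, because leakage can grow exponentially in the number of examples. We then give a black-box way to do better. Overwriting about $K$ training examples with copies of other training examples raises the protected number to $\Theta(\min\{1/\delta,\ K+\log(1/\delta)\})$ on large datasets. No preprocessing that changes $K$ examples can improve on this order.

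## 1 Introduction

Models are rarely judged one example at a time. Ranking metrics and individual fairness compare pairs of examples. A fairness audit searches a whole sample for the worst subgroup. A privacy attacker combines evidence from many records.

Kulynych, Yang, Yu, Błasiok, and Nakkiran [1] argue that training should have a "What You See Is What You Get" (WYSIWYG) property, so that behavior on the training data can be trusted at test time. They formalize it by distributional generalization (DG) [2], and derive DG from differential privacy (DP). DG, however, concerns a *single* random example. It is equivalent to a bound on the advantage of membership inference [3]. To know how much of the WYSIWYG principle it delivers, we have to know what it implies about many examples together.

**One Example versus Many.** Under DP, the answer is group privacy [4], whose proof needs a guarantee for all neighbouring datasets. For DG itself, the existing evidence is negative. Appendix C of [1] describes a mechanism with perfect DG whose training error is misleading on every run. Harutyunyan et al. [5] construct a model that is independent of each training example, yet gives away any *pair* of them. Both examples concern a fixed data distribution. The guarantees that come from privacy or stability hold for all distributions, and we show that this changes the answer.

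**Our Contributions.** For algorithms that satisfy $\delta$-DG for every distribution, we determine how many examples are jointly protected, up to a constant factor.

1. We prove that the advantage from $k$ examples is at most $\delta\,(C\log(1/\delta)/k)^k$, with no other assumption on the algorithm (Theorem 2.2).
2. We show that the advantage can grow like $\delta e^{\Omega(k)}$, so the threshold $k\asymp\log(1/\delta)$ is tight (Theorem 2.3).
3. We show that duplicating $O(k)$ random examples before training reduces the advantage to $O(\sqrt{k\delta})$, up to a term that vanishes with the dataset size (Theorem 4.1). This protects up to order $1/\delta$ examples, as $(0,\delta)$-DP does.
4. We prove that this number of modified examples is optimal among all preprocessing methods (Theorem 4.2).

## 2 Theory of WYSIWYG for Several Examples

**Notation.** Examples lie in $\mathbb D$ and parameters in $\Theta$, both standard Borel spaces. A randomized algorithm $\mathcal T$ maps a dataset $S\in\mathbb D^n$ to a model $\theta$. We also write $S$ for the empirical distribution of the dataset. For a test $\phi(z_1,\dots,z_k;\theta)$ and signed measures $\nu_j$, we write $\phi_\theta(\nu_1,\dots,\nu_k)$ for the integral of $\phi(\cdot\,;\theta)$ against $\nu_1\otimes\dots\otimes\nu_k$. The letters $C,c$ denote positive absolute constants that can change between occurrences.

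### 2.1 *k*-wise Distributional Generalization

**Definition 2.1.** Let $S\sim\mathcal D^n$ and $\theta=\mathcal T(S)$. Draw $z_1,\dots,z_k$ independently from $S$, and $z'_1,\dots,z'_k$ independently from $\mathcal D$. The *$k$-wise DG gap* is
$$\delta_k(\mathcal T)=\sup_{\mathcal D}\ d_{\mathsf{TV}}\big((\theta,z_1,\dots,z_k),\ (\theta,z'_1,\dots,z'_k)\big).$$
We say that $\mathcal T$ satisfies *$\delta$-DG* if $\delta_1(\mathcal T)\le\delta$.

Thus $\delta$-DG is the notion of [1], required for every $\mathcal D$. The gap is non-decreasing in $k$. When it is small, the training data can stand in for a fresh holdout set of size $k$ in any analysis of the model.

A $\delta$-TV stable algorithm, that is, a $(0,\delta)$-DP one, satisfies $\delta$-DG [1, Section 2.2]. By group privacy it also has $\delta_k\le k\delta+k^2/n$, where the last term accounts for drawing an index twice.

### 2.2 Group Privacy from Distributional Generalization

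**Theorem 2.2.** *Suppose that $\mathcal T$ satisfies $\delta$-DG with $1/n\le\delta<1$, and let $L=\ln(1/\delta)$. For every $1\le k\le L$,*
$$\delta_k(\mathcal T)\le\delta\left(\frac{CL}{k}\right)^k .$$

In particular, $\delta_k\le\delta^{1-o(1)}$ for $k=o(L)$, and $\delta_k\le\sqrt\delta$ for $k\le cL$. All proofs are in Appendix A.

The idea is to apply DG to the uniform distribution on a random *pool* of about $n^2$ examples from $\mathcal D$. A test for this distribution may depend on the pool. The training examples shift a sum over the pool by order $n$, which is also the size of the fluctuation caused by the other examples. The pool is therefore a noisy view of the training set, and it can supply all but one argument of a $k$-example test. Datasets drawn from the pool contain duplicates, on which $\mathcal T$ may behave arbitrarily. We remove their effect by polynomial extrapolation in the inverse pool size.

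**Exponential Growth is Real.** The linear law of DP fails for DG.

**Theorem 2.3.** *For every $\delta\in(0,1)$, every $k\ge150$, and all sufficiently large $n$, there is a $\delta$-DG algorithm on a finite domain with*
$$\delta_k(\mathcal T)\ge0.9\min\{1,\ \delta e^{k/64}/15\}.$$

The algorithm publishes many random functions, one of which is biased on the training set. One example says almost nothing about which function this is, while logarithmically many identify it. On distributions where a single example would be informative, the algorithm is likely to see duplicates, and it then omits the bias.

## 3 Example Applications

**Proposition 3.1.** *Let $S\sim\mathcal D^n$ and $\theta=\mathcal T(S)$.*

*(a) For every test $\phi:\mathbb D^k\times\Theta\to[0,1]$,*
$$\mathbb E\big(\phi_\theta(S,\dots,S)-\phi_\theta(\mathcal D,\dots,\mathcal D)\big)^2\le\delta_{2k}(\mathcal T).$$

*(b) For every countable family $\Phi$ of tests $\mathbb D\times\Theta\to[0,1]$, and an independent $S'\sim\mathcal D^k$,*
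$$\mathbb E\sup_{\phi\in\Phi}|\phi_\theta(S)-\phi_\theta(\mathcal D)|\le\mathbb E\sup_{\phi\in\Phi}|\phi_\theta(S')-\phi_\theta(\mathcal D)|+\delta_k(\mathcal T).$$

**Metrics on Tuples.** By (a) and Theorem 2.2, ranking losses, triplet losses, and rates of individual-fairness violations generalize on typical runs of any DG algorithm. The case $k=1$ gives the "strong DG" of [1, Appendix C].

**Searching for the Worst Subgroup.** Take a class of subgroups of VC dimension $d\ge1$, and let $\Phi$ consist of the tests "$z$ lies in the subgroup and is misclassified". The holdout term in (b) is $O(\sqrt{d/k})$ by the standard VC bound. Hence DG alone bounds the expected largest train–test gap over $\Phi$ by $O(\sqrt{d/\log(1/\delta)})$. After the preprocessing of Section 4 with $k\asymp\sqrt{d/\delta}$, the bound is $O((d\delta)^{1/4})$ for large $n$.

**Dataset Inference.** In dataset inference [6], an auditor asks whether a collection of records was used for training. For $k$ randomly drawn records, the best advantage is at most $\delta_k$. If single-record membership inference is limited to advantage $\delta$, then $\Omega(\log(1/\delta))$ records are always necessary, and $O(\log(1/\delta))$ can suffice. Similarly, an attacker who already knows $k-1$ random training records has advantage at most $2\delta_k$ on one more, by the triangle inequality.

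## 4 Algorithms which Generalize on More Examples

The algorithm behind Theorem 2.3 relies on the absence of duplicates. It turns out that adding a few of them repairs *every* DG algorithm.

> **Algorithm 1: $\mathrm{Dup}_K$**
>
> **Input:** Dataset $(z_1,\dots,z_n)$, budget $1\le K\le n$.
> 1. Set $M=\lceil n^2/K\rceil$. Draw $N\in[M]$ with probability proportional to $\binom MN N^{n+1}$.
> 2. Draw labels $I_1,\dots,I_n$ independently and uniformly from $[N]$.
> 3. Replace each example with the first example that has the same label.

The procedure does not look at the values of the examples. The particular law of $N$ makes an independence property in the proof exact.

**Theorem 4.1.** *$\mathrm{Dup}_K$ overwrites at most $K$ examples in expectation. If $\mathcal T$ satisfies $\delta$-DG and $24k\le K\le n$, then*
$$\delta_k(\mathcal T\circ\mathrm{Dup}_K)\le C\sqrt{k\delta+k^2K/n}.$$
*Moreover, if $\mathcal T$ has expected excess risk at most $\alpha$ on every distribution, for a loss in $[0,1]$, then $\mathcal T\circ\mathrm{Dup}_K$ has expected excess risk at most $\alpha+2K/n$.*

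The number of overwritten examples depends on $k$ but not on $n$. The proof compares three kinds of side information: the pool, training examples mixed with fresh ones, and training examples alone.

**Optimality.** A *$K$-preprocessing* is a randomized map $\mathbb D^n\to\mathbb D^n$ that changes at most $K$ entries in expectation on every input.

**Theorem 4.2.** *For every $\delta\in(0,1/2]$ and $K\ge0$ there is a $k\le C\min\{1/\delta,\ K+\ln(1/\delta)\}$ with the following property. For all sufficiently large $n$, some $\delta$-DG algorithm $\mathcal T$ on a finite domain has $\delta_k(\mathcal T\circ\mathcal E)\ge0.9$ for every $K$-preprocessing $\mathcal E$.*

Let $k^*(\delta,K)$ be the largest $k$ such that, for all large $n$ and every domain, some $K$-preprocessing $\mathcal E$ ensures $\delta_k(\mathcal T\circ\mathcal E)\le1/2$ for all $\delta$-DG algorithms $\mathcal T$. Taking the better of no preprocessing and $\mathrm{Dup}_K$, Theorems 2.2, 4.1 and 4.2 give:

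**Corollary 4.3.** *For $\delta\in(0,1/2]$ and $K\ge0$,*
$$k^*(\delta,K)=\Theta\big(\min\{1/\delta,\ K+\ln(1/\delta)\}\big).$$

## 5 Related Work

**Single-Example Guarantees.** DG also appears as uniform generalization [7] and as a special case of local statistical stability [8]. These works study the generalization of averages of one-example tests. The closest work to ours is by Harutyunyan et al. [5]. They show that, for a fixed distribution, information about single examples cannot control the squared generalization gap, whereas information about pairs can. Our results derive guarantees for pairs and larger tuples from a distribution-free guarantee for single examples. Kulynych et al. [9, Appendix E] treat non-linear queries through group privacy, but assume $f$-DP. Algorithms that switch off when they see duplicates were used in [5], and Nissim et al. [10] show that the related notion of post hoc generalization fails to compose.

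**Techniques.** Hiding a sample in a larger random population is familiar from adaptive data analysis [11, 10] and conditional mutual information [12]. Treating a probability as a polynomial in the inverse pool size is an idea from Zhandry's small-range distributions [13]. The size-biased law in Algorithm 1 adapts Stam's urn model [14]. Lemma A.2 is a case of the less-noisy order on channels and its $\chi^2$ characterization [15]. Lemma A.3 is a variant of Jayram's subadditivity of Hellinger distance [16]. The last step of Theorem 4.1 follows the method of comparison with an erasure channel [17]. We prove the versions we need.

## 6 Conclusions and Future Work

Distribution-free DG protects logarithmically many examples jointly. Each duplicated example extends this number by a constant on average, until it reaches the order $1/\delta$ of TV stability.

The thresholds are tight, but two gaps remain below them. We do not know whether Theorem 2.2 holds with $C^k\delta$, or whether $\sqrt{k\delta}$ in Theorem 4.1 can be replaced with $k\delta$. Our lower bounds use artificial algorithms. It would be useful to know how leakage grows with $k$ for practical non-private methods, such as the noisy-gradient training of [1].

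## A Proofs Deferred from the Main Body

### A.1 DG implies *k*-wise DG

Fix $\mathcal D$. For a test $\phi:\mathbb D^{k+1}\times\Theta\to[0,1]$, put
$$\Gamma=\phi_\theta(S,\dots,S,\ S-\mathcal D)\in[-1,1].$$
Replacing training examples with fresh ones one at a time writes any $k$-wise gap as a sum of $k$ terms of the form $\mathbb E\Gamma$. In each term, we integrate out the fresh arguments and add unused ones. It therefore suffices to bound $|\mathbb E\Gamma|$ for every $\phi$.

In the *pool experiment* of size $N$, draw $u_1,\dots,u_N$ i.i.d. from $\mathcal D$, and positions $I_0,\dots,I_n$ i.i.d. uniformly from $[N]$. Set $z_t=u_{I_t}$, $S=(z_1,\dots,z_n)$, and $\theta=\mathcal T(S)$. Let $z_*=z_i$ for an independent uniform $i\in[n]$. Given $u$, the examples $z_0,\dots,z_n$ are i.i.d. from the empirical distribution of the pool. So DG gives
$$d_{\mathsf{TV}}\big((u,\theta,z_*),\ (u,\theta,z_0)\big)\le\delta.\tag{1}$$
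We write $\mathbb E_N$ for expectation in this experiment, and set
$$R=\{I_0,\dots,I_n\},\qquad J=n-|\{I_1,\dots,I_n\}|,\qquad \lambda=n^2/N.$$
Counting colliding pairs gives $\mathbb E_NJ\le\lambda/2$. Given $\mathcal F=(I,(u_a)_{a\in R},\theta,i)$, the examples $u_a$ with $a\notin R$ are i.i.d. from $\mathcal D$.

**Lemma A.1.** *Let $N\ge n\ge k^2$, with $N$ a multiple of $k$, and let $p\ge2$. Then*
$$|\mathbb E_N\Gamma|\le2\big(5+2\sqrt{pk/\lambda}\big)^k\delta^{1-1/p}+8\cdot3^kk^2(1+\lambda)/n.$$

*Proof.* Split $[N]$ into $k$ equal blocks $B_1,\dots,B_k$. With $\mathbf e_z$ the point mass at $z$, define
$$Y_j=\mathcal D+\frac kn\sum_{a\in B_j}(\mathbf e_{u_a}-\mathcal D),\qquad W(z)=\phi_\theta(Y_1,\dots,Y_k,\mathbf e_z).$$
The statistic $W(z)$ is a function of $(u,\theta,z)$. A maximal coupling in (1) and Hölder's inequality give
$$|\mathbb E_NW(z_*)-\mathbb E_NW(z_0)|\le\delta^{1-1/p}\big(\|W(z_*)\|_p+\|W(z_0)\|_p\big).\tag{2}$$
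Below, $z$ is either $z_*$ or $z_0$.

*Moments.* Condition on $\mathcal F$, which makes the $Y_j$ independent. Let $g$ be a random function independent of the examples in $B_j\setminus R$, with $\sup_y\|g(y)\|_p\le1$. Symmetrization, Khintchine's inequality, and the triangle inequality in $L_{p/2}$ give
$$\Big\|\sum_{a\in B_j\setminus R}\Big(g(u_a)-\int g\,d\mathcal D\Big)\Big\|_p\le2\sqrt p\,\Big\|\sum_{a\in B_j\setminus R}g(u_a)^2\Big\|_{p/2}^{1/2}\le2\sqrt{pN/k}.$$
Hence
$$\Big\|\int g\,dY_j\Big\|_p\le1+\frac{2k|R\cap B_j|}n+2\sqrt{pk/\lambda}.$$
Applying this to one argument of $\phi$ at a time bounds $\|W(z)\|_p$ by the product of these $k$ numbers. Their average is at most $5+2\sqrt{pk/\lambda}$, since $|R|\le2n$. By the AM–GM inequality,
$$\|W(z)\|_p\le\big(5+2\sqrt{pk/\lambda}\big)^k.\tag{3}$$

*Means.* Taking the expectation given $\mathcal F$ replaces each $Y_j$ with $\mathcal D+\frac kn\sum_{a\in R\cap B_j}(\mathbf e_{u_a}-\mathcal D)$. Now condition only on $z_0,\dots,z_n,\theta,i$ and on which of the $I_t$ are equal. Let $T\subseteq\{0,\dots,n\}$ contain one index for each distinct position, using $0$ only when necessary. The positions $(I_t)_{t\in T}$ are then uniformly random distinct elements of $[N]$.

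Expand the first $k$ arguments of $\phi_\theta$. A term is specified by a set $A\subseteq[k]$ of size $r$ and indices $(t_j)_{j\in A}$. It has $\mathbf e_{z_{t_j}}-\mathcal D$ in argument $j\in A$ and $\mathcal D$ in the other arguments in $[k]$. Its absolute value is at most $2^r$.

In the conditional mean of $W(z)$, this term has weight zero unless the $t_j$ are distinct elements of $T$. In that case its weight is
$$\Big(\frac kn\Big)^r\frac{(N/k)^r}{N(N-1)\cdots(N-r+1)}\in\big[n^{-r},\ n^{-r}(1+r^2/N)\big].$$
In the same expansion of $\phi_\theta(S,\dots,S,\mathbf e_z)$, every tuple in $[n]^A$ has weight $n^{-r}$. For a fixed $A$, the total absolute difference between the weights consists of at most:

- $(r^2+rJ)/n$, from tuples with a repeated index or an index outside $T$;
- $2r/n$, from tuples that use the index $0$;
- $r^2/N$, from the remaining tuples.

As $\sum_A2^{|A|}=3^k$, we obtain
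$$|\mathbb E_NW(z)-\mathbb E_N\phi_\theta(S,\dots,S,\mathbf e_z)|\le3^k(k\lambda/2+4k^2)/n.\tag{4}$$
For $z=z_*$, the last argument averages to $S$. For $z=z_0$, it can be replaced with $\mathcal D$ at a cost of $\Pr[I_0\in\{I_1,\dots,I_n\}]\le\lambda/n$. Combining (2)–(4) proves the lemma. ∎

*Proof of Theorem 2.2.* The case $k=1$ is immediate, so let $2\le k\le L$. Note that $L\le\ln n\le\sqrt n$.

*A polynomial in $\lambda$.* Equality of positions defines a partition $\pi$ of $[n]$. Given $\pi$, the dataset has one independent draw from $\mathcal D$ per block. Thus $a_\pi=\mathbb E_N[\Gamma\mid\pi]\in[-1,1]$ does not depend on $N$. With $x=1/N=\lambda/n^2$,
$$\mathbb E_N\Gamma=G(\lambda),\qquad G(\lambda):=\sum_\pi a_\pi\,x^{n-|\pi|}\prod_{t=0}^{|\pi|-1}(1-tx).$$
Only the partition into singletons contributes at $\lambda=0$. Hence $G(0)$ is the quantity $\mathbb E\Gamma$ under $S\sim\mathcal D^n$ that we want to bound.

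The absolute values of the coefficients in $x$ are at most those of $\sum_\pi x^{n-|\pi|}\prod_t(1+tx)$. Build $\pi$ one element at a time. If $t$ elements occupy $b\le t$ blocks, the next one either opens a block, with factor $1+bx$, or joins one of $b$ blocks, with factor $x$ each. The sum is thus dominated coefficientwise by $\prod_{t<n}(1+2tx)$, and so by $e^{n^2x}$. Therefore
$$G(\lambda)=\sum_jg_j\lambda^j,\qquad|g_j|\le1/j!.\tag{5}$$

*A bound on an interval.* Let $\lambda_0=k^2/(4L)$ and $\lambda\in[\lambda_0,L]$. Take $N=k\lceil n^2/(k\lambda)\rceil\ge n$ and $\lambda'=n^2/N$. Then $\lambda/2\le\lambda'\le\lambda$ and $\lambda-\lambda'\le kL^2/n^2$. By (5), $|G'|\le e^L\le n$ on $[0,L]$.

Apply Lemma A.1 at $\lambda'$ with $p=2L/k$. We have $\delta^{-1/p}=e^{k/2}$ and $\sqrt{pk/\lambda'}\le4L/k$. Using $1/n\le\delta$ and $k\ge2$,
$$|G(\lambda)|\le\delta\Big[2e^{k/2}(13L/k)^k+8\cdot3^kk^2(1+L)+kL^2\Big]\le\delta(CL/k)^k.$$

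*Extrapolation to zero.* Let $Q$ be the truncation of $G$ to degree $d=\lfloor4L\rfloor$. By (5), on $[0,L]$,
$$|G-Q|\le\sum_{j>4L}\frac{L^j}{j!}\le e^{-4L}e^{eL}\le\delta.$$
The extremal property of Chebyshev polynomials states that a polynomial of degree at most $d$ satisfies
$$|Q(0)|\le\Big(\frac{1+\rho}{1-\rho}\Big)^d\max_{[\lambda_0,L]}|Q|,\qquad\rho=\sqrt{\lambda_0/L}.$$
Here $\rho=k/(2L)\le1/2$, so the prefactor is at most $e^{3\rho d}\le e^{6k}$. Since $Q(0)=G(0)$, we get $|\mathbb E\Gamma|\le\delta(CL/k)^k$. The factor $k$ from the initial reduction is absorbed into $C^k$. ∎

### A.2 Duplication Protects More Examples

For distributions with densities $p,q$, define the squared Hellinger distance and the triangular discrimination:
$$H^2=\frac12\int(\sqrt p-\sqrt q)^2,\qquad\Lambda=\int\frac{(p-q)^2}{p+q}.$$
Both are jointly convex and cannot increase under post-processing, and $H$ is a metric. They satisfy $2H^2\le\Lambda\le4H^2$ and $H^2\le d_{\mathsf{TV}}\le\sqrt2H$.

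A binary-input channel $\mathsf W$ is a pair of distributions $\mathsf W_0,\mathsf W_1$ on a countable set. For $r\in(0,1)$, let
$$F_{\mathsf W}(r)=\sum_o\frac{(\mathsf W_1(o)-\mathsf W_0(o))^2}{r\mathsf W_1(o)+(1-r)\mathsf W_0(o)}.$$

**Lemma A.2.** *Suppose that $F_{\mathsf B}\le F_{\mathsf A}$. Take two laws of $(w,x)$, where $x\in\{0,1\}^M$, and pass the bits of $x$ independently through a channel. The value of $\Lambda$ between the two laws of $(w,\text{outputs})$ is no larger for $\mathsf B$ than for $\mathsf A$.*

*Proof.* Change the channel at one coordinate at a time. Fix $w$ and the other outputs, and let $p,q\in\mathbb R_+^2$ be their joint densities with the remaining bit. Put $v=p+q$ and $|v|=v_0+v_1$, and write $p-q=sv+t(-1,1)$. The contribution to $\Lambda$ under the channel $\mathsf W$ is
$$\sum_o\frac{((p-q)\mathsf W)(o)^2}{(v\mathsf W)(o)}=s^2|v|+\frac{t^2}{|v|}F_{\mathsf W}(v_1/|v|),$$
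because the cross term sums to zero. If a coordinate of $v$ vanishes, then $t=0$ and the second term is absent. The claim follows. ∎

**Lemma A.3.** *Let $P'$ be a law of $(w,y)$ with first marginal $P$. For any law $Q$ of $w$,*
$$\Lambda(P',Q\otimes\mathcal D)\le\Lambda(P,Q)+4\Lambda(P',P\otimes\mathcal D).$$

*Proof.* Let $p,q$ be the densities of $P,Q$. Let $r$ be the conditional density of $y$ under $P'$, and $s$ the density of $\mathcal D$, with respect to a common measure. We have
$$\frac{pq(qr+ps)}{(p+q)^2}-\frac{pq\,rs}{pr+qs}=\frac{p^2q^2(r-s)^2}{(p+q)^2(pr+qs)}\le p\,\frac{(r-s)^2}{r+s},$$
where the inequality uses $pr+qs\ge\frac{pq}{p+q}(r+s)$. The first term integrates over $y$ to $pq/(p+q)$. Integrate over $w$ as well, and use $\Lambda(P,Q)=2-4\int pq/(p+q)$. ∎

*Proof of Theorem 4.1.* Fix $\mathcal D$, and put $\eta=\delta+kK/n$.

*Step 1: A pool inside a larger pool.* Draw $u_1,\dots,u_M$ i.i.d. from $\mathcal D$. Independently, choose $(U,I_0,\dots,I_n)$ uniformly among all tuples with $U\subseteq[M]$ and $I_0,\dots,I_n\in U$. Define $z_t,S,\theta,z_*,R,J,\mathcal F$ as in A.1.

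The size $N=|U|$ has the law in Algorithm 1. Given $U$, the $I_t$ are i.i.d. uniform on $U$. Thus $S$ has the law of $\mathrm{Dup}_K$ applied to a sample from $\mathcal D^n$, and $J$ is the number of overwritten examples. For $X\sim\mathrm{Bin}(M,1/2)$,
$$\mathbb E[1/N]=\frac{\mathbb EX^n}{\mathbb EX^{n+1}}\le\frac1{\mathbb EX}=\frac2M.$$
Consequently,
$$\mathbb EJ\le K,\qquad\Pr[I_0\in\{I_1,\dots,I_n\}]\le2K/n.\tag{6}$$
Applying DG to the empirical distribution of $(u_a)_{a\in U}$ gives
$$d_{\mathsf{TV}}\big((u,\theta,z_*,U),\ (u,\theta,z_0,U)\big)\le\delta.\tag{7}$$

We can also apply the risk guarantee to this distribution. It bounds the expected loss on $z_0$ by $\alpha$ plus the expected optimal risk on the pool, which is at most the optimal risk on $\mathcal D$. By (6), replacing $z_0$ with a fresh example costs at most $2K/n$. This proves the claim about risk.

*Step 2: From the pool to mixed samples.* Let $x\in\{0,1\}^M$ be the indicator of $R$. Given $(u,I,\theta,i)$, the set $U$ is a uniform superset of $R$. Its indicator is therefore obtained by passing $x$ coordinatewise through the channel
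$$\mathsf A_0=\mathrm{Bernoulli}(1/2),\qquad\mathsf A_1=\mathrm{Bernoulli}(1).$$
This channel has $F_{\mathsf A}(r)=1/(1-r^2)\ge1$.

Let $\mu=6k$, and consider a second channel
$$\mathsf B_0=\mathrm{Poi}(\mu/M),\qquad\mathsf B_1=\mathrm{Poi}(\mu/M+\mu/n).$$
Since $\mathsf B_1\ge e^{-\mu/n}\mathsf B_0$ pointwise, $M\le2n^2/K$, and $4\mu\le K\le n$,
$$F_{\mathsf B}\le e^{\mu/n}\chi^2(\mathsf B_1\|\mathsf B_0)=e^{\mu/n}\big(e^{\mu M/n^2}-1\big)\le e^{1/4}(e^{1/2}-1)<1.$$
Let $\Pi$ list the examples $u_a$ in random order, each with multiplicity equal to its output from $\mathsf B$. By (7), Lemma A.2, and post-processing,
$$\Lambda\big((\theta,\Pi,z_*),\ (\theta,\Pi,z_0)\big)\le2\delta.\tag{8}$$

Given $\mathcal F$, we compare $\Pi$ with a list $\Pi^\circ$ of $\mathrm{Poi}(2\mu)$ independent draws from $(S+\mathcal D)/2$. The list $\Pi$ merges two parts.

- The first part selects $\mathrm{Poi}(\mu)$ uniform positions of $[M]$. Their values are fresh draws from $\mathcal D$ unless the positions repeat or meet $R$. This has probability at most $\mu^2/(2M)+\mu(n+1)/M$.
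- The second part is a Poisson process with intensity $\frac\mu n\sum_{a\in R}\mathbf e_{u_a}$. This intensity is within $\mu(J+1)/n$ of $\mu S$ in $L_1$, which bounds the TV distance between the corresponding processes.

By (6), we can therefore replace $\Pi$ with $\Pi^\circ$, and $z_0$ with an independent $z'\sim\mathcal D$, at a TV cost of at most $CkK/n$. The triangle inequality for $H$ turns (8) into
$$\Lambda\big((\theta,\Pi^\circ,z_*),\ (\theta,\Pi^\circ,z')\big)\le C\eta.\tag{9}$$

Let $y_1,y_2,\dots$ be independent draws from $(S+\mathcal D)/2$, and put
$$d_j=\Lambda\big((\theta,y_1,\dots,y_j,z_*),\ (\theta,y_1,\dots,y_j,z')\big).$$
This sequence is non-decreasing, and the left side of (9) is its average over $j\sim\mathrm{Poi}(12k)$. A Poisson or binomial variable with integer mean has that mean as a median. Hence $d_j\le C\eta$ for all $j\le12k$.

*Step 3: Accumulating mixed samples.* Let $P_j$ be the law of $(\theta,y_1,\dots,y_j)$, and let $Q_j=P_0\otimes\mathcal D^j$. The law $P_{j+1}$ is the average of the two laws that define $d_j$. By convexity, $\Lambda(P_{j+1},P_j\otimes\mathcal D)\le d_j$. Repeated use of Lemma A.3 gives
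$$H^2(P_{12k},Q_{12k})\le Ck\eta.\tag{10}$$

*Step 4: Removing the fresh examples.* Let $h(a,b)$ be the value of $H^2$ between $Q_{a+b}$ and the law of $\theta$ together with $a$ draws from $S$ and $b$ draws from $(S+\mathcal D)/2$. Write $q,p$ for the densities of these two laws. Write $\nu_w$ for the conditional law of one more draw from $S$, given the observations $w$. Factoring the Hellinger affinity gives
$$h(a+1,b)-h(a,b)=\int\sqrt{pq}\;H^2(\nu_w,\mathcal D),$$
$$h(a,b+1)-h(a,b)=\int\sqrt{pq}\;H^2\big(\tfrac{\nu_w+\mathcal D}2,\mathcal D\big).$$
For $r,s\ge0$, rationalizing both differences shows that
$$|\sqrt r-\sqrt s|\le(2+\sqrt2)\,\big|\sqrt{(r+s)/2}-\sqrt s\big|.$$
As $(2+\sqrt2)^2<12$, the first increment is at most $12$ times the second. Equivalently,
$$h(a,b+1)\ge\tfrac1{12}h(a+1,b)+\tfrac{11}{12}h(a,b).$$
Iterating, and using the monotonicity of $h$ and the binomial median,
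$$h(0,12k)\ge\mathbb E\,h\big(\mathrm{Bin}(12k,1/12),0\big)\ge\tfrac12h(k,0).$$
By (10), the law of $\theta$ with $k$ draws from $S$ is within $C\sqrt{k\eta}$ of $Q_k$ in TV distance.

Finally, $\delta_k(\mathcal T\circ\mathrm{Dup}_K)$ concerns draws from the dataset *before* overwriting. By (6), $k$ uniform indices meet an overwritten entry with probability at most $\min\{1,kK/n\}\le\sqrt{k\eta}$. ∎

### A.3 Lower Bounds

Let $\mathbb D$ be finite, and let $\mathrm{rep}(S)$ be the length of $S$ minus its number of distinct values. The algorithm $\mathrm{Plant}(m,\tau,\beta)$ outputs functions $\theta=(f_1,\dots,f_m)$ from $\mathbb D$ to $\{\pm1\}$. Their values are independent and uniform, with one exception. If $\mathrm{rep}(S)\le\tau$, then with probability $\beta$ the algorithm *plants*: it picks a uniform $j\in[m]$, and gives $f_j(z)$ mean $1/2$ for each distinct $z\in S$.

**Lemma A.4.** *For every $\mathcal D$ and independent $S_0,S_1\sim\mathcal D^\ell$,*
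$$\mathbb E\Big[\mathbb 1\{\mathrm{rep}(S_0)\le\tau,\ \mathrm{rep}(S_1)\le\tau\}\,(5/4)^{|S_0\cap S_1|}\Big]\le\tfrac32(5/2)^{2\tau},$$
*where $|S_0\cap S_1|$ counts distinct common values.*

*Proof.* Generate $2\ell$ draws and split them uniformly into two halves. Condition on the draws. Suppose that $t$ values occur at least twice, and fix one pair of occurrences for each. Then $|S_0\cap S_1|\le t$. If $X$ of these pairs are not separated by the split, then $X\le\mathrm{rep}(S_0)+\mathrm{rep}(S_1)$.

Any $v$ given pairs are all separated with probability
$$2^v\binom{2\ell-2v}{\ell-v}\Big/\binom{2\ell}{\ell}\le\tfrac32(2/3)^v.$$
Indeed, $\binom{2j}j/\binom{2j-2}{j-1}=4-2/j$ is at least $3$ for $j\ge2$, and equals $2$ for $j=1$. Expanding a product over the pairs,
$$\mathbb E(2/5)^X=\mathbb E\prod\big(\tfrac25+\tfrac35\mathbb 1\{\text{separated}\}\big)\le\tfrac32(4/5)^t.$$
The claim follows from $\mathbb 1\{X\le2\tau\}\le(5/2)^{2\tau}(2/5)^X$. ∎

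**Lemma A.5.** *$\mathrm{Plant}(m,\tau,\beta)$ satisfies $\big(\beta(5/2)^\tau/\sqrt m\big)$-DG.*

*Proof.* Fix $\mathcal D$. By symmetry, we can take the tested training example to be $z_1$. Given $z_1=z$, the density of $\theta$ with respect to the uniform distribution is $1+h_z$, where
$$h_z=\frac\beta m\sum_{j=1}^m\ \sum_{\emptyset\ne A\subseteq\mathbb D}2^{-|A|}\Pr[A\subseteq S,\ \mathrm{rep}(S)\le\tau\mid z_1=z]\prod_{y\in A}f_j(y).$$
The products are orthonormal for distinct pairs $(j,A)$. Let $S,S'$ be independent datasets whose first example is $z$. Parseval's identity gives
$$\|h_z\|_2^2\le\frac{\beta^2}m\,\mathbb E\Big[\mathbb 1\{\mathrm{rep}(S)\le\tau,\ \mathrm{rep}(S')\le\tau\}(5/4)^{|S\cap S'|}\Big]\le\frac{2\beta^2(5/2)^{2\tau}}m.$$
The last step applies Lemma A.4 to the other $n-1$ examples of each dataset, and pays a factor $5/4$ for $z$. With $\bar h=\mathbb E_{z\sim\mathcal D}h_z$, the DG gap is
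$$\tfrac12\mathbb E_z\|h_z-\bar h\|_1\le\tfrac12\big(\mathbb E_z\|h_z\|_2^2\big)^{1/2}\le\beta(5/2)^\tau/\sqrt m.\qquad∎$$

*Proof of Theorems 2.3 and 4.2.* Let $\mathcal D$ be uniform on a domain of size $n^3$. For $k\ge150$, put $m=\lfloor e^{k/32}/100\rfloor\ge1$, so that $\sqrt m\ge e^{k/64}/15$. Run Plant after any $K$-preprocessing. Consider the test that accepts $k$ examples if some $f_j$ has average at least $1/4$ on them.

Let $n\to\infty$ with the other parameters fixed. The following events have probability $1-o(1)$, uniformly over the preprocessing:

- The original dataset has no repeated values.
- The $k$ sampled training examples are distinct and unaltered.
- The $k$ fresh examples are distinct and lie outside the preprocessed dataset.

By Hoeffding's inequality, the test accepts the fresh examples with probability at most $me^{-k/32}$. Without planting, it accepts the training examples with the same probability as the fresh ones. With planting, it accepts them with probability at least $1-e^{-k/32}$. Therefore
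$$\delta_k\ge0.98\Pr[\text{plant}]-o(1).$$

For Theorem 2.3, use no preprocessing, $\tau=0$, and $\beta=\min\{1,\delta\sqrt m\}$. Lemma A.5 gives $\delta$-DG, and $\Pr[\text{plant}]=\beta-o(1)$.

For Theorem 4.2, take $\beta=1$, $\tau=\lfloor100K\rfloor$, and
$$k=\big\lceil64\ln\big(15(5/2)^\tau/\delta\big)\big\rceil\le C\big(K+\ln(1/\delta)\big).$$
Then $k\ge150$, and Lemma A.5 gives $\delta$-DG. Each altered entry increases $\mathrm{rep}$ by at most one, so Markov's inequality gives $\Pr[\text{plant}]\ge0.99-o(1)$.

If $\lceil3/\delta\rceil$ is smaller than this $k$, use instead the algorithm that publishes each example independently with probability $\delta$. It is $\delta$-TV stable, and so satisfies $\delta$-DG. The test that accepts when one of $\lceil3/\delta\rceil$ examples has been published has advantage at least $1-e^{-3}-o(1)>0.9$. ∎

### A.4 Applications

*Proof of Proposition 3.1.* For (a), put $b_\theta=\phi_\theta(\mathcal D,\dots,\mathcal D)$, and consider
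$$\psi=\big(\phi(z_1,\dots,z_k;\theta)-b_\theta\big)\big(\phi(z_{k+1},\dots,z_{2k};\theta)-b_\theta\big).$$
For each $\theta$, its values lie in an interval of length at most one, so its train–test gap is at most $\delta_{2k}$. Its mean on fresh examples is zero. Its mean on training examples is the left side of (a).

For (b), let $\tilde S$ consist of $k$ independent draws from $S$. By Jensen's inequality, replacing $S$ with $\tilde S$ can only increase the expected supremum. That supremum is a $[0,1]$-valued function of $(\theta,\tilde S)$, so replacing $\tilde S$ with $S'$ changes its mean by at most $\delta_k$. ∎
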